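# THE LIMITS OF DATA REUSE UNDER CYCLIC DEPTH FOLDING: SHARP RATES FOR RELU RESIDUAL NETWORKS IN THE KERNEL REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cyclic depth folding trains one stack of blocks from $P$ starting points, or entrances, and can send a repeated example to a new entrance in each epoch. We determine how much this can be worth for a one-pass ReLU residual network with independently initialized blocks, in its tangent-kernel limit. The network fits $n$ noisy examples on the $D$-dimensional sphere, with squared loss and a ridge penalty tuned over $[1/n,1]$.

For fixed $P$ and a sufficiently smooth nonzero target, reassignment is asymptotically worth exactly $P$ times the data compared with binding each example to one entrance. No balanced, data-independent assignment is worth more, and the standard fixed-order network lies strictly between the two. When $P$ and the depth grow fast enough with $n$, the three methods have different scaling exponents. For $D=2$, their risks are of order $n^{-5/7}$ for binding, $n^{-3/4}$ for the fixed order, and $n^{-5/6}$ for reassignment. Further entrances cannot improve the last rate.

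In the worst case over Sobolev balls of order between $3/2$ and $D+1$, reassignment gains at most a constant factor over the fixed order, while binding with many entrances behaves as if the inputs had dimension $D+2$.

## 1 INTRODUCTION

Möbius Learning trains shared blocks in cyclically shifted orders (Zhu, 2026; Anonymous, 2027). One of its reported benefits concerns repeated data. With one pass and eight repetitions, Anonymous (2027) finds higher downstream accuracy than a fixed-order baseline at the largest scale tested.

Theorem 2 of that paper analyzes this setting in a small model with a symmetric initialization. At an early checkpoint, binding each example to one entrance beats standard looping. Reassigning examples across entrances adds a further gain of order $1/n$ for $n$ training sequences. This leaves open how large the gains can be for a rich function class, and whether the ordering survives independent initialization and tuned regularization.

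**Question:** *How much data can training across depth roles be worth?*

We answer this question, with matching upper and lower bounds, for one-pass ReLU residual networks in the kernel regime. The fixed-order case is well understood. On the sphere $\mathbb S^D$, the tangent kernel has eigenvalues of order $\ell^{-(D+1)}$ at frequency $\ell$, and neither depth nor skip connections change the exponent (Bietti & Bach, 2021; Belfer et al., 2021). We show that folding changes this exponent at all frequencies up to $\sqrt P$. Appendix B relates the result to earlier work on kernels and invariance.

Our contributions, all for the model of Section 2, are:

- **The folded kernel.** We give a closed form for the kernel between any two entrances. Fitting frequency $\ell$ at every entrance costs a factor of order $\min\{P,(\ell+1)^2\}$ more in squared norm than fitting it at one (Proposition 1 and Theorem 1).
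- **The exact value of an assignment.** For fixed $P$ and smooth targets, we compute the asymptotic sample-size multiplier of every balanced, data-independent assignment. Full reassignment is optimal and beats standard looping. Fixed binding is strictly worse than standard looping (Theorem 2).
- **The limit of adding entrances.** We determine the rates uniformly in depth and entrance count. For smooth targets, reassignment improves the scaling exponent, but entrances beyond order $n^{2/(3D+6)}$ gain at most a constant factor (Theorem 3).

## 2 METHODOLOGY

### 2.1 Cyclic Depth Folding

**Network.** Fix a block count $B\ge2$ and an entrance count $P\mid B$. Put $q=B/P$, $a=1-1/B$ and $\phi=\sqrt2\max\{\cdot,0\}$. At width $w$, an input $x\in\mathbb S^D\subset\mathbb R^{D+1}$, with $D\ge1$, is embedded as $h_0=(Ex+e_0)/\sqrt2$. Block $i\in\mathbb Z_B$ computes

$$F_i(h)=\sqrt a\,h+(Bw)^{-1/2}\,U_i\,\phi\big(w^{-1/2}W_ih\big). \tag{1}$$

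Entrance $s\in\mathbb Z_P$ applies $F_{sq},F_{sq+1},\dots,F_{sq+B-1}$ and outputs $w^{-1/2}v^{\mathsf T}h$. All entries of $E,e_0,v,U_i,W_i$ start as independent standard Gaussians. Only the blocks are trained.

Since $\phi$ is positively homogeneous, this is the usual residual network with branch scale $(B-1)^{-1/2}$, up to a constant output factor. Each input makes one pass, as in the data-reuse experiments of Anonymous (2027).

**Kernel regime.** As $w\to\infty$, the tangent kernel (Jacot et al., 2018) converges to a kernel $K$ on $\mathbb S^D\times\mathbb Z_P$, computed in Proposition 1. Let $\mathcal H$ be its reproducing kernel Hilbert space. Our predictors are the functions $u(x,s)$ in $\mathcal H$. They represent the linearized network with its initial output subtracted, and $\|u\|_{\mathcal H}$ represents distance from initialization.

### 2.2 Objectives

**Data.** The inputs $x_1,\dots,x_n$ are independent and uniform on $\mathbb S^D$. Labels are $y_i=f(x_i)+\varepsilon_i$, where $\|f\|_{L^2}\le1$. The noise variables have mean zero and variance one, and are independent of each other and of the inputs.

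**Assignments.** An *assignment* is an array $\sigma_{is}\ge0$, chosen without seeing the data, such that

$$\sum_s\sigma_{is}=1,\qquad \sum_i\sigma_{is}=n/P.$$

Here $\sigma_{is}$ is the fraction of epochs in which example $i$ uses entrance $s$. The second condition balances the load across entrances. The estimator minimizes the epoch-averaged loss with a ridge penalty:

$$\hat u=\arg\min_{u\in\mathcal H}\ \frac1n\sum_{i,s}\sigma_{is}\big(u(x_i,s)-y_i\big)^2+\lambda\|u\|_{\mathcal H}^2. \tag{2}$$

Three cases correspond to the protocols of Anonymous (2027):

- **Standard looping (O)** has $P=1$ and keeps all $B$ blocks.
- **Fixed binding (F)** has $\sigma_{is}\in\{0,1\}$. Statements about its risk assume $P\mid n$.
- **Cyclic reassignment (C)** has $\sigma_{is}=1/P$. This is also the long-run assignment under uniformly random reassignment.

**Risk.** We average the excess test losses of the entrances:

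$$\mathcal R_\sigma(\lambda)=\mathbb E\,\frac1P\sum_s\|\hat u(\cdot,s)-f\|_{L^2}^2,\qquad \mathcal R^*_\sigma=\inf_{1/n\le\lambda\le1}\mathcal R_\sigma(\lambda).$$

**Notation.** All $L^2$ norms use uniform probability measures. Put $\langle\ell\rangle=\ell+1$. The spherical harmonics of degree $\ell$ form a space of dimension $d_\ell\asymp\langle\ell\rangle^{D-1}$, and $f_\ell$ is the projection of $f$ onto it. Set $\|f\|_{H^\beta}^2=\sum_\ell\langle\ell\rangle^{2\beta}\|f_\ell\|_{L^2}^2$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $D$.

## 3 THEORETICAL LIMITS OF DATA REUSE

### 3.1 The Kernel across Depth Roles

Let $\kappa_0(c)=1-\arccos(c)/\pi$ and $\kappa_1(c)=1/\pi+\int_0^c\kappa_0$ be the arc-cosine kernels (Cho & Saul, 2009). Define

$$g(c)=ac+\kappa_1(c)/B,\qquad \psi(c)=\kappa_1(c)+c\,\kappa_0(c).$$

Write $g_i$ for the $i$-fold iterate of $g$. The kernel of $r$ blocks in a fixed order is

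$$\Theta_r(c)=\frac1B\sum_{i=0}^{r-1}\psi(g_i(c))\prod_{j=i+1}^{r-1}g'(g_j(c)),\qquad \Theta_0=0. \tag{3}$$

**Proposition 1 (Two-arc formula).** *Let $t=(1+x^{\mathsf T}x')/2$ and $m=q\,((s-s')\bmod P)$. The tangent kernel converges almost surely to*

$$K\big((x,s),(x',s')\big)=\Phi_m(t)+\Phi_{B-m}(t),\qquad \Phi_m(t)=a^{m/2}\,\Theta_{B-m}\big(a^{m/2}t\big). \tag{4}$$

The eigenfunctions of $K$ are $Y(x)e^{2\pi\mathrm iks/P}$, where $Y$ is a harmonic of degree $\ell$ and $k\in\mathbb Z_P$. Denote the eigenvalues by $\mu_{\ell k}$, and by $\mu^O_\ell$ for standard looping. The modes with $k=0$ are common to all entrances.

Put $Q_{\ell k}=\mu_{\ell k}/(\mu_{\ell k}+\lambda)$ and define the degrees of freedom

$$N_C=\sum_\ell d_\ell Q_{\ell0},\qquad N_F=\sum_{\ell,k}d_\ell Q_{\ell k}.$$

Let $V_C$ and $V_F$ be the same sums with each $Q_{\ell k}$ squared.

**Theorem 1 (Spectrum of the folded kernel).** *The following hold uniformly over $B\ge2$ and $P\mid B$.*

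*(i) For every $\ell\ge0$,*

$$\mu_{\ell0}\asymp\frac{\langle\ell\rangle^{-(D+1)}}{\min\{P,\langle\ell\rangle^2\}}. \tag{5}$$

*(ii) For $0<\lambda\le1$, define $\Lambda\ge1$ and $M=\min\{P,\Lambda^2\}$ by $\Lambda^{D+1}M=1/\lambda$. Then*

$$N_C\asymp V_C\asymp\Lambda^D,\qquad N_F\asymp V_F\asymp\Lambda^DM. \tag{6}$$

The factor $a^{m/2}$ in (4) explains the theorem. Moving the entrance by a fraction $\delta$ of the ring decorrelates hidden states as much as moving the input by a distance of order $\sqrt\delta$. Frequency $\ell$ therefore distinguishes about $\min\{P,\ell^2\}$ entrances. Under reassignment, label noise must be fitted at all of them, which is expensive. Under fixed binding, each of them can fit its own noise.

### 3.2 Reassigning Data across a Fixed Number of Entrances

Set

$$\alpha=\frac D{D+1},\qquad \gamma=\frac{2D+2}{3D+2},\qquad \chi(\sigma)=\frac Pn\sum_{i,s}\sigma_{is}^2\in[1,P].$$

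If every example visits $r$ distinct entrances equally often, then $\chi=P/r$.

**Theorem 2 (Sample-size value of an assignment).** *Fix $D$, $B$, a divisor $P\ge2$ of $B$, and a nonzero $f\in H^{D+1}$. Define $\tau>0$ by*

$$\tau^2=\frac{\sum_\ell\|f_\ell\|_{L^2}^2\,\mu_{\ell0}^{-2}}{\sum_\ell\|f_\ell\|_{L^2}^2\,(\mu^O_\ell)^{-2}}.$$

*Then $1\le\tau<P$. There is $c=c(D,B,f)>0$ such that, as $n\to\infty$ and uniformly over assignments,*

$$\mathcal R_O^*\sim c\,n^{-\gamma},\qquad \mathcal R_\sigma^*\sim c\,(G_\sigma n)^{-\gamma},\qquad G_\sigma=\frac{(P/\tau)^\alpha}{\chi(\sigma)}. \tag{7}$$

*In particular, $G_F\le G_\sigma\le G_C=PG_F$, with $G_F\le P^{-1/(D+1)}$ and $1<G_C\le P^\alpha$. For all large $n$,*

$$\mathcal R_F^*>\mathcal R_O^*>\mathcal R_C^*.$$

The gain from reassignment is now of order $n^{-\gamma}$, a constant fraction of the whole excess risk. Standard looping and fixed binding also exchange places relative to Theorem 2 of Anonymous (2027). The models differ, so there is no contradiction, but that ordering does not extend to this setting.

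### 3.3 The Limit of Adding Entrances

**Theorem 3 (Rates for every entrance count).** *The following hold uniformly over $B\ge2$, $P\mid B$ and $n\ge n_0(D)$.*

*(i) For each nonzero $f\in H^{D+3}$, with constants depending only on $D$ and $f$,*

$$\mathcal R_O^*\asymp n^{-\gamma},\qquad
\mathcal R_C^*\asymp\max\Big\{(nP^{\alpha})^{-\gamma},\ n^{-\frac{2D+6}{3D+6}}\Big\},\qquad
\mathcal R_F^*\asymp\min\Big\{(nP^{\alpha-1})^{-\gamma},\ n^{-\frac{2D+6}{3D+8}}\Big\}.$$

*(ii) Let $3/2\le\beta\le D+1$, and put $\mathcal W_\sigma=\inf_{1/n\le\lambda\le1}\sup_{\|f\|_{H^\beta}\le1}\mathcal R_\sigma(\lambda)$. Then*

$$\mathcal W_O\asymp\mathcal W_C\asymp n^{-\frac{2\beta}{2\beta+D}},\qquad
\mathcal W_F\asymp\min\Big\{(n/P)^{-\frac{2\beta}{2\beta+D}},\ n^{-\frac{2\beta}{2\beta+D+2}}\Big\}.$$

*(iii) Every assignment satisfies $\mathcal R_\sigma(\lambda)\gtrsim\mathcal R_C(\lambda)$, for every $\|f\|_{L^2}\le1$ and every $\lambda\in[1/n,1]$.*

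Part (i) shows that folding can beat tuned standard looping by a power of $n$. Together with (iii), it shows that $n^{-(2D+6)/(3D+6)}$ is the best rate over all depths, entrance counts and assignments. That rate is reached once $P\ge n^{2/(3D+6)}$. Part (ii) shows that the advantage disappears on rougher classes, while the cost of fixed binding remains.

## 4 APPLICATIONS AND IMPLICATIONS

**Data reuse.** At frequencies up to $\sqrt P$, the penalty on common modes is the Sobolev norm of order $(D+3)/2$, compared with $(D+1)/2$ for a fixed order. Reassignment therefore adds exactly one derivative of regularization. This mechanism needs no similarity between block groups, which here are independent.

**Worker-local data.** A worker that always starts its examples at its own block group implements fixed binding. In our model, this is asymptotically worse than not folding. Sending embedded examples to all entrances recovers a factor $P$ in sample size under the conditions of Theorem 2.

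## AI USE STATEMENT

This paper and its proofs were written by an AI model. The proofs have not been machine-checked.

## A LIMITATIONS AND FUTURE WORK

The theorems concern the minimizer of the kernel objective (2). They do not cover feature learning, attention, several loop passes, the order of epochs, or selection of the best entrance after training. Constants depend on $D$, and the gaps between exponents shrink as $D$ grows.

The polynomial gain in Theorem 3(i) is over standard looping with a tuned ridge penalty. It arises because ridge regression saturates on very smooth targets, and a smoother kernel saturates later. We claim no such gain over optimal early stopping.

## B ADDITIONAL RELATED WORK

**Residual kernels.** Equation (3) is the fixed-order kernel of Huang et al. (2020) in our normalization. Belfer et al. (2021) established its eigenvalue decay. Chen & Xu (2021) also study tangent kernels through the decay of their Taylor coefficients. To our knowledge, (4)–(6) are new for $P>1$.

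**Invariance and augmentation.** Full reassignment can be read as data augmentation over the entrance coordinate. Full augmentation is known to be equivalent to regression with an averaged kernel (see Mei et al., 2021). A finite group can multiply the effective sample size by its order (Bietti et al., 2021; Tahmasebi & Jegelka, 2023), and the identity $G_C=PG_F$ is an instance of that principle. Those results do not locate the standard network between F and C. Nor do they show that the gain saturates at $\Lambda^2$, so that the ring of entrances counts as two dimensions. Both conclusions come from (4).

**Ridge regression.** Section C.5 adapts the operator method of Caponnetto & De Vito (2007) to labels shared across entrances. Li et al. (2023) proved the saturation lower bound for a fixed kernel, and the rate for standard looping agrees with theirs.

## C THEORY: PROOFS

**Proof roadmap.** Section C.1 computes the kernel. Sections C.2–C.4 turn its square-root cusp into the spectral estimates of Theorem 1. Section C.5 expresses the risk through the spectrum, and Section C.6 optimizes the penalty. We repeatedly use $1/4\le a^B\le e^{-1}$.

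### C.1 The kernel between two entrances

We use the Master Theorem of Yang (2020). Consider finitely many forward and backward passes built from Gaussian initial vectors with independent, identically distributed coordinates. The allowed operations are polynomially bounded coordinatewise maps and multiplication by independent matrices with independent $N(0,1/w)$ entries, or by their transposes. Suppose the readout vector is centered, independent of the other parameters, and used only at the output. Then:

- Each vector $h$ has a limiting coordinate variable $Z^h$, and $h^{\mathsf T}\tilde h/w\to\mathbb EZ^hZ^{\tilde h}$ almost surely. Coordinatewise maps act directly on these variables.
- The variables $Z^{Ah}$ created by one matrix $A$ are centered and jointly Gaussian, with covariances $\mathbb EZ^hZ^{\tilde h}$.
- Families created by different matrices are independent of each other and of the initial vectors. Here $A$ and $A^{\mathsf T}$ count as different.

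*Proof of Proposition 1.* Let $h$ be the state entering block $i$. Let $\delta$ be $\sqrt w$ times the gradient of the output with respect to the state leaving that block. At the last block, $\delta=v$. Backpropagation through block $i$ gives

$$\delta\mapsto\sqrt a\,\delta+B^{-1/2}w^{-1}W_i^{\mathsf T}\big(\phi'(w^{-1/2}W_ih)\odot U_i^{\mathsf T}\delta\big).$$

Each path uses each block once. Hence $Z^h$ combines $Z^{h_0}$ with one Gaussian from each $U_j$ already used. Likewise, $Z^\delta$ combines $Z^v$ with one Gaussian from each $W_j^{\mathsf T}$ belonging to a later block.

Standard Gaussians $X,\tilde X$ with correlation $c$ satisfy $\mathbb E\phi(X)\phi(\tilde X)=\kappa_1(c)$ and $\mathbb E\phi'(X)\phi'(\tilde X)=\kappa_0(c)$. Both kernels equal one at $c=1$, so every $Z^h$ and $Z^\delta$ has variance one.

For two paths at the same physical block, let $c$ and $\rho$ be the correlations of their forward and backward variables. The gradients in $U_i$ and $W_i$ contribute $\rho\kappa_1(c)/B$ and $\rho c\kappa_0(c)/B$ to the kernel. The total is $\rho\psi(c)/B$.

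Consider the arc of $B-m$ blocks with which path $s$ begins and path $s'$ ends.

- At the start of the arc, path $s$ has used no block and path $s'$ has used the other $m$. Only their embeddings are correlated, so $c=a^{m/2}t$. Each block of the arc is new to both paths and replaces $c$ by $g(c)$.
- At the end of the arc, path $s'$ has no later block and path $s$ has the other $m$. Only their readout terms are correlated, so $\rho=a^{m/2}$. Moving backward through a block multiplies $\rho$ by $a+\kappa_0(c)/B=g'(c)$.

Summing over this arc gives $\Phi_m(t)$. Exchanging the paths, the complementary arc gives $\Phi_{B-m}(t)$. ∎

The kernel is continuous and positive semidefinite. It equals $2$ on the diagonal, since $\Theta_r(1)=2r/B$.

### C.2 The cusp and the Taylor coefficients

**Lemma C.1 (Depth-uniform cusp).** *For $0\le r\le B$ and $0\le\epsilon\le1$,*

$$\frac r{5B}\sqrt\epsilon\ \le\ \Theta_r(1)-\Theta_r(1-\epsilon)\ \le\ \frac{4r}B\sqrt\epsilon.$$

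*For fixed $B$, the ratio $(\Theta_B(1)-\Theta_B(1-\epsilon))/\sqrt\epsilon$ has a positive limit as $\epsilon\downarrow0$.*

*Proof.* We have $g(1)=1$ and $a\le g'\le1$ on $[0,1]$. Thus $\epsilon_i=1-g_i(1-\epsilon)$ lies in $[\epsilon/4,\epsilon]$ for $i\le B$. Also,

$$\sqrt{2\epsilon}/\pi\le1-\kappa_0(1-\epsilon)\le\sqrt\epsilon/2,\qquad 0\le1-\kappa_1(1-\epsilon)\le\epsilon.$$

It follows that $\sqrt\epsilon/5\le2-\psi(1-\epsilon_i)\le\frac52\sqrt\epsilon$. Each product in (3) lies in $[1-\sqrt\epsilon/2,1]$. So each of the $r$ summands falls short of $2$ by between $\sqrt\epsilon/5$ and $4\sqrt\epsilon$.

For the limit, expand the finite expression (3) using $\epsilon_i\sim\epsilon$ and $1-\kappa_0(1-\epsilon)\sim\sqrt{2\epsilon}/\pi$. ∎

The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients summing to one. Therefore $\Theta_r(c)=\sum_{j\ge0}\theta_{rj}c^j$, with $\theta_{rj}\ge0$ and $\sum_j\theta_{rj}\le2$.

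**Lemma C.2 (Coefficient mass).** *There is an absolute constant $A$ such that, for every real $J\ge1$,*

$$\sum_{j\ge J}\theta_{rj}\le7J^{-1/2}\quad(r\le B),\qquad \sum_{J\le j\le AJ}\theta_{rj}\gtrsim J^{-1/2}\quad(B/2\le r\le B).$$

*For fixed $B$, $\sum_{j>J}\theta_{Bj}\sim c_BJ^{-1/2}$ with $c_B>0$.*

*Proof.* The difference in Lemma C.1 equals $\sum_j\theta_{rj}(1-(1-\epsilon)^j)$. Taking $\epsilon=1/J$ proves the first bound, because $4/(1-e^{-1})<7$.

Now let $r\ge B/2$. Put $A_0=420^2$, $I=A_0J$ and $\epsilon=1/I$. Lemma C.1 gives

$$\sum_j\theta_{rj}\min\{1,j/I\}\ge I^{-1/2}/10.$$

By the first bound, the terms with $j>A_0I$ contribute at most $7(A_0I)^{-1/2}$. Those with $j<I/A_0$ contribute at most

$$I^{-1}\sum_{1\le i<I/A_0}7i^{-1/2}\le14(A_0I)^{-1/2}.$$

The remaining terms contribute at least $I^{-1/2}/20$. This proves the second bound with $A=A_0^2$.

Finally, the tails $\sum_{j>J}\theta_{Bj}$ are monotone and have generating function $(\Theta_B(1)-\Theta_B(c))/(1-c)$. By Lemma C.1, this is asymptotic to $C(1-c)^{-1/2}$ for some $C>0$. Karamata's Tauberian theorem states that a monotone nonnegative sequence with such a generating function is asymptotic to $C(\pi J)^{-1/2}$ (Feller, 1971, Section XIII.5). ∎

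### C.3 Eigenvalues

Let $\omega_{j\ell}$ be the eigenvalue of the kernel $t^j$ on harmonics of degree $\ell$.

**Lemma C.3 (Monomial eigenvalues).** *We have $\omega_{j\ell}=0$ for $j<\ell$. For $j\ge\ell$,*

$$\omega_{j\ell}=\frac{\Gamma(D)\,\Gamma(j+D/2)}{\Gamma(D/2)\,\Gamma(j+D)}\prod_{i=0}^{\ell-1}\frac{j-i}{j+D+i}. \tag{8}$$

*Consequently $0\le\omega_{j\ell}\lesssim(j+1)^{-D/2}e^{-\ell^2/(2j+D)}$. If $j\ge\langle\ell\rangle^2$, then $\omega_{j\ell}\gtrsim j^{-D/2}$.*

*Proof.* For uniform $x'$, the variable $t$ has the $\mathrm{Beta}(D/2,D/2)$ law. By the Funk–Hecke formula, $\omega_{j\ell}$ is the expectation of $t^j$ times the normalized Gegenbauer polynomial

$$(-1)^\ell\frac{\Gamma(D/2)}{\Gamma(\ell+D/2)}\,[t(1-t)]^{1-D/2}\frac{d^\ell}{dt^\ell}[t(1-t)]^{\ell+D/2-1}.$$

Integrating by parts $\ell$ times gives zero if $j<\ell$. Otherwise it leaves a beta integral, which gives (8).

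The prefactor in (8) has order $(j+1)^{-D/2}$. The $i$th factor of the product lies between $\exp(-\frac{D+2i}{j-i})$ and $\exp(-\frac{D+2i}{j+D+i})$. The bounds follow from $\ell^2\le\sum_{i<\ell}(D+2i)\le(D+1)\ell^2$, and from $j-i\ge j/2$ when $j\ge\langle\ell\rangle^2$. ∎

By (4), the degree-$\ell$ eigenvalue of $\Phi_m$ is

$$\nu_\ell(m)=\sum_j\theta_{B-m,j}\,a^{m(j+1)/2}\,\omega_{j\ell}\ \ge0.$$

Taking the Fourier transform over entrances gives

$$\mu_{\ell k}=\frac1P\Big[\nu_\ell(0)+2\sum_{r=1}^{P-1}\nu_\ell(qr)\cos\frac{2\pi kr}P\Big],\qquad \mu_\ell^O=\nu_\ell(0). \tag{9}$$

Together with positive semidefiniteness, this yields

$$0\le\mu_{\ell k}\le\mu_{\ell0},\qquad \sum_k\mu_{\ell k}=\mu^O_\ell. \tag{10}$$

*Proof of Theorem 1(i).* Group the indices $j$ by $J\le j+1<2J$, for $J=1,2,4,\dots$. Lemmas C.2 and C.3 give, with $c=1/(D+4)$,

$$\nu_\ell(qr)\lesssim\sum_JJ^{-(D+1)/2}e^{-c\ell^2/J}e^{-rJ/(2P)}. \tag{11}$$

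Since $\sum_{r\ge1}e^{-rJ/(2P)}\le2P/J$, we obtain

$$\mu_{\ell0}\lesssim\sum_JJ^{-(D+1)/2}\Big(\frac1P+\frac1J\Big)e^{-c\ell^2/J}\lesssim\langle\ell\rangle^{-(D+1)}\Big(\frac1P+\frac1{\langle\ell\rangle^2}\Big).$$

For the lower bound, keep only the integers $0\le r\le P/(2\langle\ell\rangle^2)$. There are at least $\max\{1,P/(2\langle\ell\rangle^2)\}$ of them, and each has $B-qr\ge B/2$. For $\langle\ell\rangle^2\le j\le A\langle\ell\rangle^2$,

$$a^{qr(j+1)/2}\ge2^{-r(j+1)/P}\ge2^{-(A+1)/2}.$$

The two lemmas then give $\nu_\ell(qr)\gtrsim\langle\ell\rangle^{-(D+1)}$. Substituting in (9) proves (5). ∎

The case $P=1$ gives $\mu_\ell^O\asymp\langle\ell\rangle^{-(D+1)}$, uniformly in $B$.

**Lemma C.4 (Fixed-depth asymptotics).** *Fix $B$. There is $c_0>0$ such that $\mu_{\ell k}\sim c_0\ell^{-(D+1)}/P$ as $\ell\to\infty$, for every $P\mid B$ and every $k$. If $P\ge2$, then $\mu^O_\ell/P<\mu_{\ell0}\le\mu^O_\ell$ for all $\ell$.*

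*Proof.* Place mass $\ell\theta_{Bj}$ at $y=j/\ell^2$. By Lemma C.2, these measures converge on compact subsets of $(0,\infty)$ to $\frac12c_By^{-3/2}dy$. By (8), $\ell^D\omega_{j\ell}$ converges uniformly on such sets to a positive multiple of $y^{-D/2}e^{-1/y}$. The dyadic terms in (11) show that small and large $y$ contribute uniformly little. Hence $\ell^{D+1}\nu_\ell(0)\to c_0>0$.

For $m\ge1$, only indices $j\ge\ell$ contribute to $\nu_\ell(m)$, so $\nu_\ell(m)\lesssim a^{\ell/2}$. The first claim now follows from (9).

If $P\ge2$, then $B-q\ge B/2$, so Lemmas C.2 and C.3 give $\nu_\ell(q)>0$. The second claim follows from (9) and (10). ∎

### C.4 Degrees of freedom

Represent $k\in\mathbb Z_P$ by an integer in $(-P/2,P/2]$. The *mass* of a set of pairs $(\ell,k)$ is the sum of $d_\ell\mu_{\ell k}$ over that set.

**Lemma C.5 (Entrance-frequency tail).** *For real $J\ge1$, the pairs with $|k|\ge J$ have mass at most $16J^{-1/2}$.*

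*Proof.* Let $0\le r<P$, $\delta=r/P$ and $m=qr$. Then $a^{m/2}\ge2^{-\delta}\ge1-\delta$ and $\Theta_{B-m}(1)=2-2\delta$. Lemma C.1 gives

$$2-\Phi_m(1)\le2\delta+4\sqrt\delta+2\delta\le8\sqrt\delta.$$

By Mercer's expansion and $\Phi_{B-m}(1)\ge0$,

$$\sum_{\ell,k}d_\ell\mu_{\ell k}\Big(1-\cos\frac{2\pi kr}P\Big)=2-K\big((x,r),(x,0)\big)\le8\sqrt{r/P}.$$

Average this over $r=0,\dots,R-1$, where $R=\lceil P/J\rceil$. The right side is at most $8J^{-1/2}$. For $|k|\ge J$, the averaged cosine has absolute value at most

$$\frac1{R|\sin(\pi k/P)|}\le\frac P{2R|k|}\le\frac12.$$

This proves the claim. ∎

*Proof of Theorem 1(ii).* Since $V_C\le N_C$ and $V_F\le N_F$, it suffices to bound each $N$ from above and each $V$ from below.

**Common modes.** By (5), $Q_{\ell0}\asymp1$ for $\langle\ell\rangle\le\Lambda$. For $\langle\ell\rangle\ge\Lambda$, we have $\mu_{\ell0}\lesssim\lambda(\Lambda/\langle\ell\rangle)^{D+1}$. Summing against $d_\ell$ gives $V_C\gtrsim\Lambda^D$ and $N_C\lesssim\Lambda^D$.

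**All modes, upper bound.** There are $O(\Lambda^DM)$ eigenvalues, counted with multiplicity, with $\langle\ell\rangle\le\Lambda$ and $|k|<\Lambda^2$. By (10) and Lemma C.5, the others have total mass $O(1/\Lambda)$. Since $Q_{\ell k}\le\min\{1,\mu_{\ell k}/\lambda\}$,

$$N_F\lesssim\Lambda^DM+\frac1{\lambda\Lambda}=2\Lambda^DM.$$

**All modes, lower bound.** By (10), the pairs with $\Lambda\le\langle\ell\rangle\le2\Lambda$ have mass $\gtrsim1/\Lambda$. By Lemma C.5, at least half of this mass has $|k|<C\Lambda^2$, for a large enough $C=C(D)$.

That region contains $O(\Lambda^DM)$ eigenvalues. Each is at most $\mu_{\ell0}\lesssim\lambda$, so $Q_{\ell k}\gtrsim\mu_{\ell k}/\lambda$ there. Cauchy–Schwarz gives

$$V_F\gtrsim\frac{(\lambda\Lambda)^{-2}}{\Lambda^DM}=\Lambda^DM.\qquad∎$$

Solving for $\Lambda$ gives $\Lambda=\max\{(P\lambda)^{-1/(D+1)},\lambda^{-1/(D+3)}\}$. Hence

$$N_C\asymp\max\big\{(P\lambda)^{-\alpha},\ \lambda^{-\frac D{D+3}}\big\},\qquad N_F\asymp\min\big\{P^{1-\alpha}\lambda^{-\alpha},\ \lambda^{-\frac{D+2}{D+3}}\big\}. \tag{12}$$

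### C.5 The risk of an arbitrary assignment

Define the power spectrum of an assignment by

$$p_k=\frac1n\sum_i\Big|\sum_s\sigma_{is}e^{2\pi\mathrm iks/P}\Big|^2.$$

Then $p_0=1$ and $0\le p_k\le1$, and Parseval's identity gives $\sum_kp_k=\chi(\sigma)$. Put

$$N_\sigma=\sum_{\ell,k}d_\ell p_kQ_{\ell k},\qquad V_\sigma=\sum_{\ell,k}d_\ell p_kQ_{\ell k}^2,\qquad \mathcal B=\sum_\ell\Big(\frac\lambda{\mu_{\ell0}+\lambda}\Big)^2\|f_\ell\|_{L^2}^2.$$

For F and C, these agree with the earlier definitions.

**Proposition C.6 (Risk from the spectrum).** *For $n\ge n_0(D)$, uniformly over $B$, $P$, $\sigma$, $\|f\|_{L^2}\le1$ and $\lambda\in[1/n,1]$,*

$$\mathcal B+N_C/n\ \lesssim\ \mathcal R_\sigma(\lambda)\ \lesssim\ \mathcal B+N_\sigma/n. \tag{13}$$

*Moreover, uniformly over any such family in which $N_\sigma/V_\sigma$ is bounded,*

$$\mathcal R_\sigma(\lambda)=(1+o(1))\,(\mathcal B+V_\sigma/n). \tag{14}$$

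*Proof.* **1. Operators.** Let $K_{x,s}=K(\cdot,(x,s))$. On $\mathcal H$, define

$$T=\mathbb E_{x,s}\,K_{x,s}\otimes K_{x,s},\qquad T_n=\frac1n\sum_{i,s}\sigma_{is}K_{x_i,s}\otimes K_{x_i,s},\qquad \xi_i=\sum_s\sigma_{is}K_{x_i,s},$$

where $(x,s)$ is uniform. Balance gives $\mathbb ET_n=T$. We also have $\|u\|_{L^2}=\|T^{1/2}u\|_{\mathcal H}$ and

$$\hat u=(T_n+\lambda)^{-1}\frac1n\sum_iy_i\xi_i.$$

Set $S=(T+\lambda)^{-1/2}$, $Q=STS$, $\Delta=S(T_n-T)S$ and $\Omega=(I+\Delta)^{-1}$. Then $(T_n+\lambda)^{-1}=S\Omega S$. Let $\Pi$ project onto the modes with $k=0$.

The squares of an orthonormal basis of degree-$\ell$ harmonics sum to $d_\ell$ at every point. Expanding in eigenfunctions therefore gives $\|SK_{x,s}\|^2=N_F$ and, for every sample,

$$\frac1n\sum_i\|S\xi_i\|^2=N_\sigma,\qquad \frac1n\sum_i\|Q^{1/2}S\xi_i\|^2=V_\sigma,\qquad \frac1n\sum_i\|\Pi Q^{1/2}S\xi_i\|^2=V_C. \tag{15}$$

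Each summand in (15) is deterministic.

**2. Concentration.** We use intrinsic matrix Bernstein (Tropp, 2015, Theorem 7.3.1). Let $Y_i$ be independent centered Hermitian matrices with $\|Y_i\|\le L$ and $\sum_i\mathbb EY_i^2\preceq\Sigma$. Then, for $z\ge\|\Sigma\|^{1/2}+L/3$,

$$\Pr\Big\{\Big\|\sum_iY_i\Big\|>z\Big\}\le\frac{8\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{z^2/2}{\|\Sigma\|+Lz/3}\Big).$$

It applies here after compressing to leading eigenspaces of $T$ and letting their dimension grow.

The operators $X_i=\sum_s\sigma_{is}(SK_{x_i,s})\otimes(SK_{x_i,s})$ satisfy $0\preceq X_i\preceq N_FI$ and $\sum_i\mathbb EX_i=nQ$. So we may take $Y_i=X_i-\mathbb EX_i$, $L=N_F$ and $\Sigma=nN_FQ$.

By (12), $N_F\lesssim n^{1-1/(D+3)}$. By (5), $\|Q\|\gtrsim1$. Put $\eta=n^{-1/(4D+12)}$ and $z=n\eta$. For large $n$, the event $\mathcal E=\{\|\Delta\|\le\eta\}$ fails with probability at most

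$$Cn\exp\big(-c\,n^{1/(2D+6)}\big)\le n^{-4}.$$

On $\mathcal E$, we have $\|\Omega\|\le2$ and $\|\Omega-I\|\le2\eta$.

**3. Bias.** Let $f_\lambda=\sum_\ell Q_{\ell0}f_\ell\in\mathcal H$ and $r=f-f_\lambda$. Neither depends on the entrance. They satisfy $\|r\|_{L^2}^2=\mathcal B$ and $\mathbb E_{x,s}[r(x)K_{x,s}]=\lambda f_\lambda$.

Let $u_0$ be the expectation of $\hat u$ over the noise. Then

$$u_0-f_\lambda=S\Omega S\zeta,\qquad \zeta=\frac1n\sum_ir(x_i)\xi_i-\lambda f_\lambda.$$

Balance gives $\mathbb E\zeta=0$. Independence and (15) give $\mathbb E\|S\zeta\|^2\le\mathcal BN_\sigma/n$. On $\mathcal E$, we have $\|u_0-f_\lambda\|_{L^2}\le2\|S\zeta\|$. Since $N_\sigma\le N_F=o(n)$, Minkowski's inequality yields

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|u_0-f\|_{L^2}^2\big]=(1+o(1))\,\mathcal B.$$

**4. Variance.** Given the inputs, the noise contributes $\widehat V/n$ to the risk, where

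$$\widehat V=\frac1n\sum_i\|Q^{1/2}\Omega S\xi_i\|^2.$$

On $\mathcal E$, the triangle inequality and (15) give

$$\big|\widehat V^{1/2}-V_\sigma^{1/2}\big|\le2\eta N_\sigma^{1/2}. \tag{16}$$

To obtain a lower bound for every assignment, project onto the common modes. Jensen's inequality gives

$$\frac1n\sum_i(S\xi_i)\otimes(S\xi_i)\preceq ST_nS\preceq2I.$$

The Hilbert–Schmidt norm of $\Pi Q^{1/2}(\Omega-I)$ is at most $2\eta N_C^{1/2}$. The last identity in (15) and Theorem 1 therefore imply, for large $n$,

$$\widehat V^{1/2}\ge V_C^{1/2}-3\eta N_C^{1/2}\gtrsim N_C^{1/2}. \tag{17}$$

**5. The exceptional event.** Comparing (2) with its value at $u=0$ gives $\|\hat u\|_{\mathcal H}^2\le\sum_iy_i^2$. Since $\|T\|\le2$,

$$\|\hat u-f\|_{L^2}^2\le4\sum_iy_i^2+2.$$

The event $\mathcal E$ is invariant under a simultaneous rotation of the inputs, so it is independent of each single $x_i$. Thus $\mathbb E[\mathbf 1_{\mathcal E^c}y_i^2]\le2n^{-4}$, and $\mathcal E^c$ contributes $O(n^{-3})$ to the risk. This is $o(V_\sigma/n)$, because $V_\sigma\ge V_C\gtrsim1$.

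Adding the three contributions proves (13) from (16) and (17). When $N_\sigma/V_\sigma$ is bounded, (16) also gives (14). ∎

### C.6 Optimizing the penalty

Since $\mu_{\ell0}\le2$ and $\lambda\le1$, every target satisfies

$$\mathcal B\ge\lambda^2\|f\|_{L^2}^2/9. \tag{18}$$

*Proof of Theorem 2.* Put $A_P=\sum_\ell\|f_\ell\|_{L^2}^2\,\mu_{\ell0}^{-2}$, and let $A_1$ be the same sum for standard looping. Both are finite by (5), and $\tau^2=A_P/A_1$. Lemma C.4 gives $1\le\tau<P$.

By (10) and (6), $N_\sigma\le PN_C\lesssim PV_\sigma$. So (14) holds uniformly over assignments.

As $\lambda\to0$, monotone convergence gives $\mathcal B\sim A_P\lambda^2$. The dimension $d_\ell$ is asymptotic to a positive multiple of $\ell^{D-1}$. Lemma C.4 and a Riemann sum in $y=\ell(P\lambda)^{1/(D+1)}$ then give, for every $k$,

$$\sum_\ell d_\ell Q_{\ell k}^2\sim c_1(P\lambda)^{-\alpha}.$$

The constant $c_1$ is a multiple, depending only on $D$, of $\int_0^\infty y^{D-1}(1+y^{D+1}/c_0)^{-2}dy$. In particular, it does not depend on $P$ or $k$. Hence, as $n\to\infty$ and $\lambda\to0$ with $\lambda\ge1/n$,

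$$\mathcal R_\sigma(\lambda)\sim A_P\lambda^2+\frac{c_1\chi(\sigma)(P\lambda)^{-\alpha}}n.$$

By (13) and (18), penalties bounded away from zero are not optimal. The right side is minimized at $\lambda$ of order $n^{-1/(2+\alpha)}$, which lies in the allowed range.

Note that $\gamma=2/(2+\alpha)$ and $2(1-\gamma)=\alpha\gamma$. Up to a factor depending only on $D$ and $B$, the minimum is therefore

$$A_P^{1-\gamma}\Big(\frac{\chi(\sigma)P^{-\alpha}}n\Big)^\gamma=A_1^{1-\gamma}\,(G_\sigma n)^{-\gamma}.$$

The same calculation with $P=1$ gives $A_1^{1-\gamma}n^{-\gamma}$, with the same factor. This proves (7). The remaining claims follow from $\chi(C)=1\le\chi(\sigma)\le P=\chi(F)$ and $1\le\tau<P$. ∎

*Proof of Theorem 3.* Proposition C.6 and Theorem 1 give

$$\mathcal R_C(\lambda)\asymp\mathcal B+N_C/n,\qquad \mathcal R_F(\lambda)\asymp\mathcal B+N_F/n.$$

Part (iii) follows from the lower bound in (13). In the other two parts, standard looping is the case $P=1$ of C.

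**Part (i).** By (5), $\mu_{\ell0}\gtrsim\langle\ell\rangle^{-(D+3)}$ for every $P$. So $\mathcal B\lesssim\lambda^2\|f\|_{H^{D+3}}^2$. With (18), this gives $\mathcal B\asymp\lambda^2$, with constants depending on $D$ and $f$.

For $z,b>0$, the minimum over $\lambda>0$ of $\max\{\lambda^2,z\lambda^{-b}\}$ is $z^{2/(2+b)}$. Apply this to each of the four terms in (12), divided by $n$. The resulting rates are

$$(nP^\alpha)^{-\gamma}\ \text{ and }\ n^{-\frac{2D+6}{3D+6}}\quad\text{for C},\qquad (nP^{\alpha-1})^{-\gamma}\ \text{ and }\ n^{-\frac{2D+6}{3D+8}}\quad\text{for F}.$$

Since $N_C$ is a maximum and $N_F$ is a minimum, the larger rate is a lower bound for C and the smaller rate is a lower bound for F. Each is attained by setting $\lambda$ to its square root, which lies in $[n^{-1/2},1]$.

**Part (ii).** For $\langle\ell\rangle\le\Lambda$, equation (5) gives

$$\lambda/\mu_{\ell0}\lesssim(\langle\ell\rangle/\Lambda)^{D+1}\le(\langle\ell\rangle/\Lambda)^\beta.$$

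For $\langle\ell\rangle>\Lambda$, use $\lambda/(\mu_{\ell0}+\lambda)\le1$. Together these show $\mathcal B\lesssim\Lambda^{-2\beta}$ on the unit ball of $H^\beta$. A single harmonic with $\langle\ell\rangle=\lceil\Lambda\rceil$ attains this order.

By (6), the worst-case risks of C and F are therefore of order

$$\Lambda^{-2\beta}+\Lambda^D/n\qquad\text{and}\qquad\Lambda^{-2\beta}+\Lambda^DM/n.$$

In each sum the first term decreases in $\Lambda$ and the second increases. They balance at $\Lambda^{2\beta+D}=n$ and $\Lambda^{2\beta+D}M=n$, respectively, which gives the stated rates. Since $\beta\ge3/2$, both choices satisfy $1\le\Lambda^{D+1}M\le n$, so their penalties lie in $[1/n,1]$. ∎
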